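# The Spectrum of Inconsistency and Instability, and Optimal Bounds on Generalization Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Zhang bounded the generalization gap of a training procedure using the *inconsistency* and *instability* of its outputs, which are measured on unlabeled data, and the mutual information between the model and the training set, which is often infinite. We strengthen their theorem by using the eigenvalues $\mu_j$ of the covariance of the outputs across training runs. Each eigenvalue contributes at most $O(\sqrt{\mu_j/n})$ to the gap, however much information the model retains. The resulting bound is never larger than theirs, extends to conditional mutual information, and is optimal up to a universal constant for each spectrum, sample size, and information budget. For models that are continuous in the input, the information term can be removed: the gap is $O(\sum_j\sqrt{\mu_j/n})$, even for deterministic training and unbounded Lipschitz losses. For cross-entropy, the gap is at most the inconsistency itself plus a term determined by the spectrum of instability.

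## 1 Introduction

Repeated runs of a training procedure produce different models, and it is natural to ask what their differences reveal about overfitting. Johnson and Zhang [1] considered two such differences, both measured on fresh unlabeled inputs. *Inconsistency* compares runs that share a training set, and *instability* compares average predictions across training sets. With $\mathcal D_P$ denoting their sum, [1] proved a Bernstein-type bound with main term $\sqrt{\mathcal D_P\mathcal I_P/n}$. Here $\mathcal I_P$ is the mutual information between the model and the training set [2, 3].

As [1] points out, $\mathcal I_P$ cannot be estimated in practice and makes the bound loose for deterministic training. The theorem also excludes the cross-entropy loss. Smaller information measures are available, based on individual examples [4], a supersample [5, 6, 7], or loss differences [8], and some have been combined with second moments of the loss [9, 10]. These measures are still large whenever membership in the training set can be detected, even if membership has little effect on the loss. A recent single-model variant of inconsistency [11] comes with a bound of a different kind, based on curvature in parameter space.

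We show that unlabeled data carries more information about the gap than $\mathcal D_P$ uses. The quantity $\mathcal D_P$ controls the *trace* of the covariance operator of the trained predictor. The individual eigenvalues also tell us in *how many directions* the predictor varies, and each direction permits only a limited amount of overfitting. The closest precedent is Liu's work on sub-Gaussian processes [12, 13]. It does not apply in the mean-square geometry of inconsistency and instability, as Section 2 explains.

The paper establishes the following.

- The bound of [1] remains valid when the contribution of each eigenvalue is capped at order $\sqrt{\mu_j/n}$ (Theorem 2.1).
- For continuous models, the spectrum alone bounds the gap, in expectation and for a single run (Theorem 2.2).
- The bounds in expectation are optimal up to universal constants (Theorem 3.1). On one simple procedure, the spectral bound improves by a polynomial factor on second-moment supersample bounds and on sub-Gaussian chaining, while the bound of [1] is infinite (Proposition 3.2).
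- For cross-entropy, inconsistency enters the bound linearly, with the best possible coefficient $1$ (Corollary 3.3).

## 2 Theory

This section states the upper bounds. Their proofs are in Appendices A and B.

**Notation.** A labeled point $Z=(X,Y)$ has an input in a separable metric space and one of finitely many labels. A procedure $P$, possibly randomized, maps an iid training set $Z^n=(Z_1,\dots,Z_n)$ to a parameter $\Theta$. The symbol $Z$ always denotes a fresh independent point. Model $\theta$ outputs a probability vector $f(\theta,x)$ and incurs loss $\phi(f(\theta,x),y)$. All maps are assumed measurable. Define

$$
\operatorname{gap}(\theta)=\mathbb E_Z\,\phi(f(\theta,X),Y)-\frac1n\sum_{i=1}^n\phi(f(\theta,X_i),Y_i),\qquad g_P=\mathbb E\operatorname{gap}(\Theta).
$$

**Inconsistency, instability, and information.** Let $\Theta'$ be an independent second run on the same training set. Let $\bar f_{Z^n}(x)=\mathbb E[f(\Theta,x)\mid Z^n]$, and let $Z'^n$ be an independent training set. The quantities of [1] are

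$$
\mathcal C_P=\mathbb E\,\mathrm{KL}\big(f(\Theta,X)\,\|\,f(\Theta',X)\big),\qquad
\mathcal S_P=\mathbb E\,\mathrm{KL}\big(\bar f_{Z^n}(X)\,\|\,\bar f_{Z'^n}(X)\big),
$$

together with $\mathcal D_P=\mathcal C_P+\mathcal S_P$ and $\mathcal I_P=I(\Theta;Z^n)$. Write $\psi(\lambda)=(e^\lambda-\lambda-1)/\lambda^2$. Under the assumption

$$
\phi\in[0,1],\qquad |\phi(f,y)-\phi(f',y)|\le\tfrac\gamma2\|f-f'\|_1, \tag{1}
$$

Theorem 2.1 of [1] states that

$$
g_P\le\inf_{\lambda>0}\Big[\gamma^2\lambda\psi(\lambda)\,\mathcal D_P+\frac{\mathcal I_P}{\lambda n}\Big]. \tag{2}
$$

We also use three smaller information measures [4, 5, 6]. Draw $n$ pairs $\tilde Z_i=(\tilde Z_{i,0},\tilde Z_{i,1})$ of iid points and independent fair bits $U_i$, and train on $Z_i=\tilde Z_{i,U_i}$. Set

$$
\mathcal I_P^1=\sum_i I(\Theta;Z_i),\qquad \mathcal J_P=I(\Theta;U\mid\tilde Z),\qquad \mathcal J_P^1=\sum_i I(\Theta;U_i\mid\tilde Z_i).
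$$

Independence and the chain rule give $\mathcal I^1_P\le\mathcal I_P$ and $\mathcal J^1_P\le\mathcal J_P\le\min\{\mathcal I_P,n\ln2\}$.

**The spectrum of model outputs.** We represent the output by a vector $u(\theta,x)\in\mathbb R^m$. With two classes, $u$ is the probability of the first class. With more classes, $u=\sqrt f$, taken coordinatewise. Writing $|\cdot|$ for the Euclidean norm, we have $\frac12\|f-f'\|_1\le|u-u'|$ in both cases, by Cauchy–Schwarz in the second.

Regard $u_\theta=u(\theta,\cdot)$ as an element of the Hilbert space $H$ with norm $\|h\|^2=\mathbb E|h(X)|^2$. Let $\bar u=\mathbb Eu_\Theta$ and $\bar u_{Z^n}=\mathbb E[u_\Theta\mid Z^n]$. The covariance operator of $u_\Theta$ is $\Sigma_P=\Sigma^C_P+\Sigma^S_P$, where

$$
\Sigma_P^C=\mathbb E\,(u_\Theta-\bar u_{Z^n})\otimes(u_\Theta-\bar u_{Z^n}) \tag{Inconsistency operator}
$$

$$
\Sigma_P^S=\mathbb E\,(\bar u_{Z^n}-\bar u)\otimes(\bar u_{Z^n}-\bar u). \tag{Instability operator}
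$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_P$, with orthonormal eigenfunctions $e_j$. Like $\mathcal D_P$, they depend only on the outputs of trained models on fresh unlabeled inputs. Define

$$
F_P(t)=\sum_j\min\Big\{\gamma^2t\,\mu_j,\ \gamma\sqrt{\frac{2\pi\mu_j}{n}}\Big\}. \tag{3}
$$

**Theorem 2.1.** *Under assumption (1), every training procedure satisfies*

$$
|g_P|\le\inf_{\lambda>0}\Big[F_P\big(\lambda\psi(\lambda)\big)+\frac{\mathcal I^1_P}{\lambda n}\Big], \tag{4}
$$

$$
|g_P|\le\inf_{t>0}\Big[F_P(t)+\Big(4+\frac2t\Big)\frac{\mathcal J^1_P}{n}\Big]. \tag{5}
$$

*Moreover, $\sum_j\mu_j\le\frac34\mathcal D_P$.*

Taking the first entry of every minimum in (3) shows that (4) implies (2), with no additional assumption. The main gain comes from the second entry. For example, (5) gives, for every $k\ge0$,

$$
|g_P|\le\gamma\sqrt{\frac{2\pi}n}\sum_{j\le k}\sqrt{\mu_j}+\gamma\sqrt{\frac{8\mathcal J_P^1}{n}\sum_{j>k}\mu_j}+\frac{4\mathcal J_P^1}n .
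$$

Information multiplies only the tail of the spectrum. If $\mu_j=O(j^{-\alpha})$ with $1<\alpha<2$ and $J=\mathcal J_P^1\ge1$, the choice $k=\lceil J\rceil$ replaces the usual $\sqrt{J/n}$ by $J^{1-\alpha/2}/\sqrt n+J/n$.

When the model is continuous in its input, as standard neural networks are, no information term is needed. With sums restricted to positive eigenvalues, define

$$
\mathcal R_P=\sum_j\sqrt{\mu_j},\qquad \mathcal R_P(\theta)=\sum_j\frac{\langle u_\theta-\bar u,e_j\rangle^2}{\sqrt{\mu_j}} .
$$

The second quantity is a model-wise version of the first, since $\mathbb E\,\mathcal R_P(\Theta)=\mathcal R_P$. In the next theorem $u$ may be any vector representation of the output, such as the logits, and the spectrum is computed for that representation.

**Theorem 2.2.** *Suppose that $\phi(f(\theta,x),y)=\ell(u(\theta,x),y)$, where $\ell$ is $\gamma$-Lipschitz on $\mathbb R^m$ in its first argument and may be unbounded. Suppose that each $u_\theta$ is continuous, $\mathbb E\|u_\Theta\|^2<\infty$, and $\mathcal R_P<\infty$. Then*

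$$
|g_P|\le\gamma\sqrt{\frac{2\pi}{n}}\;\mathcal R_P. \tag{6}
$$

*If also $\ell\in[0,1]$, then for each $\delta\in(0,1)$, with probability at least $1-\delta$ over $(Z^n,\Theta)$,*

$$
\operatorname{gap}(\Theta)\le\gamma\sqrt{\frac{2\pi}n}\;\frac{\mathcal R_P+\mathcal R_P(\Theta)}2+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{7}
$$

No modulus of continuity enters these bounds, and the model may depend on the training data in an arbitrary way. Every loss satisfying (1) has the required form (Appendix A). For such a loss, (6) yields

$$
|g_P|\le2.2\,\gamma\sqrt{\frac{\mathcal D_P\,r_P}{n}},\qquad r_P=\frac{(\sum_j\sqrt{\mu_j})^2}{\sum_j\mu_j}.
$$

This has the shape of the simplified bound $2\gamma\sqrt{\mathcal D_P\mathcal I_P/n}$ of [1], with mutual information replaced by an *effective rank* defined on unlabeled data.

**Relation to chaining.** Chaining [14] and lossy compression [15] also avoid paying for information that has little effect on the loss. For a sub-Gaussian process evaluated at a random index, Liu [12, Theorem 2] bounds the expectation by a rate–distortion integral truncated at the mutual information. This is sharp for Gaussian processes [13]. He also obtains a bound of order $\operatorname{tr}\Sigma^{1/2}$, where $\Sigma$ is the covariance of the index, provided the increments are sub-Gaussian in the Euclidean metric [12, Corollary 3].

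Loss differences need not be sub-Gaussian in the metric of $H$, and the chaining bound is in fact *false* in that metric. Let $X$ be uniform on $N\ge n$ points, with independent random binary labels and loss $1-f[y]$. At each point, predict the majority training label with certainty, or $(\frac12,\frac12)$ if there is no majority. Lemma C.1 gives $g_P\ge1/4$. There are at most $(2N)^n$ possible models, and their diameter in $H$ is at most $\sqrt{n/N}$. The entropy integral divided by $\sqrt n$ is therefore at most $\sqrt{n\ln(2N)/N}$, which vanishes as $N\to\infty$. Theorems 2.1 and 2.2 show that spectral bounds hold in $H$ even though the entropy and rate–distortion integrals fail there.

**Relation to degrees of freedom.** Take independent random labels $\pm1$ and loss $1-f[y]$. Let the probability of label $+1$ be $\frac12+\frac1n\sum_iY_ik(X_i,x)$, where $k$ is a Mercer kernel with $|k|\le\frac12$ and integral operator $K$. Then $\Sigma_P=K^2/n$ and $g_P=\operatorname{tr}(K)/n=\mathcal R_P/\sqrt n$. Thus (6) is exact here apart from the factor $\sqrt{2\pi}$. It can be read as an extension, in the form of an inequality, of the trace formula for the optimism of linear smoothers [16] to arbitrary procedures.

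## 3 Analytical study

Section 3.1 gives matching lower bounds. Section 3.2 compares the new bounds with earlier ones, and Section 3.3 treats cross-entropy.

### 3.1 On the optimality of the bounds

**Theorem 3.1.** *Fix $n\ge1$, $\gamma\ge1$, a budget $0<B<\infty$, and numbers $\mu_1\ge\mu_2\ge\dots\ge0$ with $0<\gamma^2\sum_j\mu_j\le1$. Define $F$ from these numbers by (3). For each statement below, there are a two-class problem, a loss satisfying (1), and a procedure whose $j$-th eigenvalue is at most $\mu_j$ for all $j$, for which the statement holds.*

*(a) $\mathcal I_P\le B$ and $g_P\ge\frac1{30}\min\big\{1,\ \inf_{\lambda>0}[F(\lambda\psi(\lambda))+B/(\lambda n)]\big\}$.*

*(b) $\mathcal J_P\le B$ and $g_P\ge\frac1{80}\min\big\{1,\ \inf_{t>0}[F(t)+(4+2/t)B/n]\big\}$.*

*(c) $P$ is deterministic, its models are continuous, and $g_P\ge\frac18\min\big\{1,\ \gamma\sum_j\sqrt{\mu_j/n}\big\}$.*

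Since $g_P\le1$, Theorems 2.1, 2.2 and 3.1 determine the worst-case gap up to universal constants, with no logarithmic loss. The conditions on the parameters are mild. A loss with $\gamma<1$ can be shifted for each label and rescaled to have $\gamma=1$, and $\sum_j\mu_j\le1$ holds for every procedure because $|u|\le1$.

The theorem also explains why a new quantity is needed. For $\gamma\ge2$, the outputs in the construction lie in $[\frac14,\frac34]$, so the bound $\mathrm{KL}\le\chi^2$ gives $\mathcal D_P\le\frac{32}3\operatorname{tr}\Sigma_P$. Applying (a) to a long flat spectrum then shows that, in this range of parameters, a bound using only $\mathcal D_P$ and $\mathcal I_P$ can improve on a nontrivial value of (2) by at most a constant factor.

### 3.2 On the size of the improvement

Consider a linear model whose features are active on a subpopulation of mass $\varepsilon\in[1/n,1/2]$. With probability $\varepsilon$, the input is an infinite sequence of independent fair signs. Otherwise it is zero. The label is an independent fair sign, the loss is $1-f[y]$, and

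$$
f(\theta,x)[+1]=\frac12+\sum_{j\ge1}6^{-j}\theta_j\,x[j],\qquad \Theta_j=\operatorname{sign}\Big(\sum_iY_iX_i[j]\Big),
$$

with $\operatorname{sign}(0)=0$. This procedure is one step of sign gradient descent from zero. Let $\Delta_i$ be the loss of $\Theta$ on $\tilde Z_{i,1}$ minus its loss on $\tilde Z_{i,0}$.

**Proposition 3.2.** *For this procedure,*

$$
\tfrac1{10}\sqrt{\varepsilon/n}\ \le\ g_P\ \le\ \sqrt{2\pi/n}\,\mathcal R_P\ \le\ 0.51\sqrt{\varepsilon/n}.
$$

*In contrast, $\mathcal I_P^1=\infty$, $I(\Delta_i;U_i)\ge\varepsilon\ln2$, and $\mathbb E\Delta_i^2\ge\varepsilon/225$. The truncated rate–distortion integral in the sub-Gaussian metric of the process $\operatorname{gap}(\theta)$ is $\Omega\big((n\ln(2/\varepsilon))^{-1/2}\big)$.*

Setting $\varepsilon=n^{-1/2}$ gives the following comparison.

| Quantity | Order |
|---|---|
| Bound (2) of [1], and the bounds of [3, 4] | $\infty$ |
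| Second-moment term $\frac1n\sum_i\sqrt{\mathbb E\Delta_i^2\,I(\Delta_i;U_i)}$, as in [9] | $\Omega(n^{-1/2})$ |
| Truncated rate–distortion integral [12] | $\Omega((n\ln n)^{-1/2})$ |
| Bound (6) | $\Theta(n^{-3/4})$ |
| True gap | $\Theta(n^{-3/4})$ |

By data processing, replacing $I(\Delta_i;U_i)$ with the conditional information in the losses, predictions, or parameters can only increase the second row.

### 3.3 Consequences for cross-entropy and ensembles

The experiments of [1] measure the cross-entropy gap and find a roughly linear relation with inconsistency. Bound (2) does not cover this loss, and its main term grows like the square root of inconsistency. Combining Theorem 2.2 with the ambiguity decomposition for averaged logits [17, 18] gives a linear bound.

**Corollary 3.3.** *Let $u$ be the logits, $f=\operatorname{softmax}(u)$, and $\phi(f,y)=-\ln f[y]$. Suppose that $\mathbb E\|u_\Theta\|^2<\infty$ and that $\bar u_{Z^n}(x)$ exists and is continuous in $x$ for each training set. Let $\nu_j$ be the eigenvalues of $\Sigma^S_P$. Then*

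$$
g_P\le\mathcal C_P+2\sqrt{\frac\pi n}\sum_j\sqrt{\nu_j}.
$$

*The coefficient of $\mathcal C_P$ cannot be reduced. For the ensemble that averages the logits of $K$ independent runs on one training set, the same bound holds with $\operatorname{tr}(\Sigma^C_P)/(4K)$ in place of $\mathcal C_P$.*

Variation between runs on the same data is charged only through its total size, however many directions it occupies. The number of directions matters only for instability.

## 4 Limitations and discussion

This work is theoretical, and we have not measured the spectrum of deep networks. If that spectrum is flat over sufficiently many directions, the cap in (3) brings no gain. The optimality in Theorem 3.1 is a worst-case statement for a given spectrum and budget. Bounds that use the distribution of labeled test losses [8, 9] can be smaller on particular problems, and some are exact [19].

Like $\mathcal S_P$, the spectrum is defined through independent training sets. Exact eigenfunctions are not required. The proof of Theorem 2.1 applies to any fixed center and orthonormal directions, for example those found in independent pilot runs. It then uses the mean squared coefficients and the mean squared residual, each of which is an expectation over runs and unlabeled inputs.

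The full sum $\mathcal R_P$, however, cannot be certified from a fixed number of runs and inputs without further assumptions. The memorizing procedure in Section 2 looks constant on such a sample when $N$ is large. Continuity also cannot be dropped from Theorem 2.2, as the last construction in Appendix C shows.

## 5 Conclusion

The variation of model outputs on unlabeled data constrains overfitting through both its size and its number of directions. Accounting for both strengthens the bound of Johnson and Zhang to one that is optimal up to constants for each spectrum. For continuous models it also gives a bound without mutual information, which covers deterministic training and cross-entropy.

# Appendix

## A Proof of Theorem 2.1

We control the leading eigendirections by a penalized empirical process and use information only for the remainder. Splitting a spectrum at a threshold is familiar from the analysis of fixed kernel classes [20]. Here the kernel is the covariance of the procedure itself.

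Let $\kappa=\gamma\sqrt{2\pi/n}$, and fix measurable versions of $\bar u$ and the $e_j$. For a loss $\ell$ that is $\gamma$-Lipschitz on $\mathbb R^m$, an integer $k$ with $\mu_1,\dots,\mu_k>0$, and $w\in\mathbb R^k$, put

$$
L_w(z)=\ell\Big(\bar u(x)+\sum_{j\le k}w_je_j(x),\,y\Big),\qquad
G(w)=\mathbb E_ZL_w(Z)-\frac1n\sum_iL_w(Z_i),
$$

$$
\operatorname{pen}(w)=\frac\kappa2\sum_{j\le k}\frac{w_j^2}{\sqrt{\mu_j}},\qquad V_k=\sup_{w\in\mathbb R^k}\,[G(w)-\operatorname{pen}(w)].
$$

Write $\xi_j=\langle u_\Theta-\bar u,e_j\rangle$ and $\xi^k=(\xi_1,\dots,\xi_k)$. These are functions of $\Theta$, and $\mathbb E\xi_j^2=\mu_j$.

**Lemma A.1.** *We have $\mathbb EV_k\le\frac\kappa2\sum_{j\le k}\sqrt{\mu_j}$ and $|\mathbb EG(\xi^k)|\le\kappa\sum_{j\le k}\sqrt{\mu_j}$.*

*Proof.* Since $\mathbb EG(0)=0$, replacing $L_w$ by $L_w-L_0$ does not change $\mathbb EV_k$. After this replacement, $|L_w(z)|\le\gamma|w|(\sum_{j\le k}|e_j(x)|^2)^{1/2}$. The quadratic penalty therefore makes all suprema below finite and integrable. They are measurable by continuity in $w$.

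With independent fair signs $\sigma_i$ and an independent sample $Z'^n$,

$$
\mathbb EV_k\le\mathbb E\sup_w\Big[\frac1n\sum_i\sigma_i\big(L_w(Z_i')-L_w(Z_i)\big)-\operatorname{pen}(w)\Big]
\le\mathbb E\sup_w\Big[\frac2n\sum_i\sigma_iL_w(Z_i)-\operatorname{pen}(w)\Big].
$$

The first step is Jensen's inequality followed by exchanging $Z_i$ and $Z_i'$ at random. The second assigns half of the penalty to each sample.

We next use the contraction argument of Maurer [21]. Let $\zeta$ be standard Gaussian in $\mathbb R^m$ and $c=\sqrt{\pi/2}$, so that $c\,\mathbb E|\zeta^\top v|=|v|$. If $|h(w)-h(w')|\le|v(w)-v(w')|$ for all $w,w'$, then for any offset $b(w)$ and a fair sign $\sigma$,

$$
\begin{aligned}
2\,\mathbb E\sup_w[b(w)+\sigma h(w)]
&=\sup_{w,w'}[b(w)+b(w')+h(w)-h(w')]\\
&\le\mathbb E\sup_{w,w'}\big[b(w)+b(w')+c\,|\zeta^\top(v(w)-v(w'))|\big]\\
&=2\,\mathbb E\sup_w[b(w)+c\,\zeta^\top v(w)].
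\end{aligned}
$$

In the last step, symmetry in $(w,w')$ removes the absolute value, and $-\zeta$ has the same law as $\zeta$.

Apply this for $i=1,\dots,n$ in turn, conditioning on all other variables, with $h(w)=\frac2nL_w(Z_i)$ and $v(w)=\frac{2\gamma}n\sum_jw_je_j(X_i)$. Let $W_j=\frac{2c\gamma}n\sum_i\zeta_i^\top e_j(X_i)$, which satisfies $\mathbb EW_j^2=\kappa^2$. We obtain

$$
\mathbb EV_k\le\mathbb E\sup_w\Big[\sum_{j\le k}w_jW_j-\operatorname{pen}(w)\Big]
=\sum_{j\le k}\frac{\sqrt{\mu_j}}{2\kappa}\,\mathbb EW_j^2=\frac\kappa2\sum_{j\le k}\sqrt{\mu_j}.
$$

Finally, $G(\xi^k)\le V_k+\operatorname{pen}(\xi^k)$ and $\mathbb E\operatorname{pen}(\xi^k)=\frac\kappa2\sum_{j\le k}\sqrt{\mu_j}$. This bounds $\mathbb EG(\xi^k)$ from above, and the same argument for $-\ell$ bounds it from below. ∎

The first inequality of the next lemma is the Bernstein step of [1], applied to one example as in [4]. The second is related to the bounds of [9], but needs the second moment only at a fresh point.

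**Lemma A.2.** *Let $|r(\theta,z)|\le1$, $v=\mathbb E\,r(\Theta,Z)^2$, and $d_i=|\mathbb E\,r(\Theta,Z)-\mathbb E\,r(\Theta,Z_i)|$. For all $\lambda,t>0$,*

$$
d_i\le\lambda\psi(\lambda)\,v+\frac{I(\Theta;Z_i)}\lambda,\qquad
d_i\le t\,v+\Big(4+\frac2t\Big)I(\Theta;U_i\mid\tilde Z_i).
$$

*Proof.* We have

$$
\lambda\,\mathbb E\,r(\Theta,Z_i)-I(\Theta;Z_i)\le\ln\mathbb Ee^{\lambda r(\Theta,Z)}\le\lambda\,\mathbb E\,r(\Theta,Z)+\lambda^2\psi(\lambda)\,v.
$$

The first step is the Donsker–Varadhan inequality. The second combines $\ln a\le a-1$ with the monotonicity of $\psi$ on $\mathbb R$. Applying this to $r$ and $-r$ proves the first claim.

Let $p$ and $q$ be the densities of $(\Theta,Z_i)$ and $(\Theta,Z)$ with respect to a common dominating measure. They are also the densities of $(\Theta,\tilde Z_{i,0})$ given $U_i=0$ and $U_i=1$, respectively. With $\omega=(p-q)^2/(p+q)$,

$$
I(\Theta;U_i\mid\tilde Z_i)=I(\Theta,\tilde Z_i;U_i)\ge I(\Theta,\tilde Z_{i,0};U_i)\ge\frac14\int\omega.
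$$

The equality holds because $U_i$ is independent of $\tilde Z_i$. The last step applies Pinsker's inequality to the posterior probability $p/(p+q)$ of $U_i=0$.

Since $p+q\le2q+|p-q|$, we have $|p-q|^2\le\omega(2q+|p-q|)$, and hence $|p-q|\le\omega+\sqrt{2\omega q}$. It follows that

$$
|r|\,|p-q|\le\omega+|r|\sqrt{2\omega q}\le t\,r^2q+\Big(1+\frac1{2t}\Big)\omega.
$$

Integration proves the second claim. ∎

*Proof of Theorem 2.1.* Write $u(f)$ for the representation of a probability vector $f$, and define

$$
\ell(v,y)=\min\Big\{1,\ \inf_f\big[\phi(f,y)+\gamma|v-u(f)|\big]\Big\}.
$$

This function takes values in $[0,1]$ and is $\gamma$-Lipschitz on $\mathbb R^m$. By (1), $\ell(u(f),y)=\phi(f,y)$.

Fix $t>0$. The indices with $\kappa\sqrt{\mu_j}<\gamma^2t\mu_j$ form a finite, possibly empty, initial segment $\{1,\dots,k\}$. Let $r(\Theta,z)=\ell(u(\Theta,x),y)-L_{\xi^k}(z)$. Then $|r|\le1$, and

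$$
\mathbb E\,r(\Theta,Z)^2\le\gamma^2\,\mathbb E\Big\|u_\Theta-\bar u-\sum_{j\le k}\xi_je_j\Big\|^2=\gamma^2\sum_{j>k}\mu_j.
$$

The gap decomposes as

$$
g_P=\mathbb EG(\xi^k)+\frac1n\sum_i\mathbb E\,[r(\Theta,Z)-r(\Theta,Z_i)].
$$

By the choice of $k$, we have $\kappa\sum_{j\le k}\sqrt{\mu_j}+\gamma^2t\sum_{j>k}\mu_j=F_P(t)$. Lemmas A.1 and A.2 now give (5), and they give (4) when $t=\lambda\psi(\lambda)$.

It remains to bound the trace. With two classes, Pinsker's inequality gives $\mathcal C_P\ge4\operatorname{tr}\Sigma_P^C$ and $\mathcal S_P\ge4\operatorname{tr}\Sigma_P^S$, which suffices.

For $u=\sqrt f$, let $h=\sqrt{\bar f_{Z^n}}$. The pairs that define $\mathcal C_P$ and $\mathcal S_P$ are exchangeable, and $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$. Therefore

$$
\mathcal C_P\ge2\,\mathbb E\|u_\Theta-u_{\Theta'}\|^2,\qquad \mathcal S_P\ge4\,\mathbb E\|h-\mathbb Eh\|^2.
$$

Both $u_\Theta$ and $h$ have norm one, and Jensen's inequality gives $0\le\bar u_{Z^n}\le h$ coordinatewise. Thus

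$$
\mathbb E\|u_\Theta-h\|^2=2-2\,\mathbb E\langle\bar u_{Z^n},h\rangle\le2-2\,\mathbb E\|\bar u_{Z^n}\|^2=\mathbb E\|u_\Theta-u_{\Theta'}\|^2.
$$

The triangle and Cauchy–Schwarz inequalities then yield

$$
\sum_j\mu_j\le\mathbb E\|u_\Theta-\mathbb Eh\|^2\le\Big(\sqrt{\mathcal C_P/2}+\sqrt{\mathcal S_P/4}\Big)^2\le\tfrac34\mathcal D_P.\qquad∎
$$

## B Proof of Theorem 2.2

The eigenfunction expansion of $u_\Theta$ holds in $H$. This alone says nothing about the training inputs, because the law of $(\Theta,X_i)$ may be singular with respect to that of $(\Theta,X)$. The next lemma extends the expansion to those inputs. Sums run over positive eigenvalues. If there are finitely many, a limit in $k$ means stopping at the last one.

**Lemma B.1.** *Under the assumptions of Theorem 2.2,*

$$
\mathbb E\Big|u(\Theta,X_i)-\bar u(X_i)-\sum_{j\le k}\xi_je_j(X_i)\Big|\le\sum_{j>k}\sqrt{\mu_j}.
$$

*Proof.* By separability, there are nested countable Borel partitions of the input space whose cells at level $s$ have diameter at most $1/s$. Together they generate the Borel $\sigma$-field. Let $\Pi_s$ average a function over these cells under the law of $X$. It is a contraction on $H$.

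Almost surely, $X_i$ belongs to a cell of positive probability at every level. For a point $x$ in such a cell, $h\mapsto(\Pi_sh)(x)$ is a continuous linear map on $H$. Also, $u_\Theta=\bar u+\sum_j\xi_je_j$ in $H$ almost surely. Consequently, almost surely,

$$
(\Pi_su_\Theta)(X_i)-(\Pi_s\bar u)(X_i)-\sum_{j\le k}\xi_j(\Pi_se_j)(X_i)=\sum_{j>k}\xi_j(\Pi_se_j)(X_i).
$$

By Cauchy–Schwarz, which requires no independence, the expected norm of the right side is at most $\sum_{j>k}\sqrt{\mu_j}\,\|\Pi_se_j\|\le\sum_{j>k}\sqrt{\mu_j}$.

Let $s\to\infty$. Continuity of $u_\Theta$ gives $(\Pi_su_\Theta)(X_i)\to u(\Theta,X_i)$. For each of the fixed functions $h=\bar u,e_1,\dots,e_k$, martingale convergence gives $(\Pi_sh)(X_i)\to h(X_i)$ almost surely. Fatou's lemma completes the proof. ∎

*Proof of Theorem 2.2.* Lemma B.1 and the Lipschitz condition imply

$$
\mathbb E\,|\operatorname{gap}(\Theta)-G(\xi^k)|\le\gamma\Big(\sum_{j>k}\mu_j\Big)^{1/2}+\gamma\sum_{j>k}\sqrt{\mu_j}\ \longrightarrow\ 0.
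$$

Lemma A.1 did not assume a bounded loss, so (6) follows.

Along a subsequence, $G(\xi^k)\to\operatorname{gap}(\Theta)$ almost surely. Hence, almost surely,

$$
\operatorname{gap}(\Theta)\le\sup_kV_k+\tfrac\kappa2\,\mathcal R_P(\Theta).
$$

If $\ell\in[0,1]$, changing one example changes $V_k$ by at most $1/n$. McDiarmid's inequality [22] then gives $\Pr(V_k>\mathbb EV_k+a)\le e^{-2na^2}$ for $a>0$. The sequence $V_k$ is nondecreasing and $\mathbb EV_k\le\kappa\mathcal R_P/2$, so

$$
\Pr\Big(\sup_kV_k>\tfrac\kappa2\mathcal R_P+a\Big)\le e^{-2na^2}.
$$

Taking $a=\sqrt{\ln(1/\delta)/(2n)}$ proves (7). ∎

## C Proof of Theorem 3.1

**Lemma C.1.** *Let $M$ be a sum of $n$ iid variables that equal $+1$ and $-1$ with probability $p/2$ each and are zero otherwise. Then $\mathbb E|M|\ge\frac12\min\{np,\sqrt{np}\}$.*

*Proof.* We have $\mathbb EM^2=np$ and $\mathbb EM^4\le np+3(np)^2$. Hölder's inequality gives $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}\ge np/\sqrt{1+3np}$. ∎

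*Proof of Theorem 3.1.* Discard the indices with $\mu_j=0$. For $t>0$, set

$$
s_j=\gamma\sqrt{n\mu_j},\qquad a_j=\min\{s_j,ts_j^2\},\qquad h_j=\max\{s_j^2,a_j\},\qquad A(t)=\frac1n\sum_ja_j.
$$

Because $\sum_js_j^2\le n$, the function $A$ is finite, continuous, positive and nondecreasing, and it tends to zero as $t\to0$. Since $\sqrt{2\pi}<e$,

$$
F(t)\le F(et)\le eA(t). \tag{8}
$$

**Construction.** Fix $t$ with $A(t)\le1$. Let $X=j$ with probability $p_j=h_j/(2n)$. These probabilities sum to at most one, and the remaining mass is placed at $X=0$. Let $Y$ be an independent fair sign.

A model has coordinates $\theta_j\in\{-1,0,1\}$, with $\theta_0=0$. At input $j$, it assigns probability $u=\frac12+\theta_j/(2\gamma)$ to label $+1$. The loss is $\frac12-\gamma y(u-\frac12)$, clipped to $[0,1]$. It satisfies (1) and equals $(1-y\theta_j)/2$ on these models.

Put

$$
M_j=\sum_iY_i\mathbf 1[X_i=j],\qquad \rho=\min\{1,1/t\},\qquad \beta_j=\min\{1,t\max\{1,s_j\}\}.
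$$

Let $Q$ give mass $\rho/2$ to each of $\pm1$ and mass $1-\rho$ to zero. Given the data, draw the coordinates independently. If $M_j=0$, draw $\Theta_j$ from $Q$. Otherwise draw $\Theta_j\in\{\pm1\}$ with mean $\beta_j\operatorname{sign}(M_j)$.

**Spectrum.** Flipping all labels at input $j$ shows that the law of $\Theta$ is invariant under negating its $j$-th coordinate. Thus $\Sigma_P$ is diagonal in the basis of normalized point indicators, with entries $p_j\mathbb E\Theta_j^2/(4\gamma^2)$.

We claim that $np_j\mathbb E\Theta_j^2\le s_j^2$. This is immediate if $h_j=s_j^2$. Otherwise $h_j=a_j$, and $\mathbb E\Theta_j^2\le np_j+1/t$ gives

$$
np_j\,\mathbb E\Theta_j^2\le\frac{a_j^2}4+\frac{a_j}{2t}\le s_j^2.
$$

The $j$-th diagonal entry is therefore at most $\mu_j$. Since $(\mu_j)$ is nonincreasing, the $j$-th largest eigenvalue is also at most $\mu_j$.

**Gap.** Every model has test loss $1/2$, so Lemma C.1 gives

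$$
g_P=\frac1{2n}\sum_j\beta_j\,\mathbb E|M_j|\ge\frac1{8n}\sum_j\beta_j\min\{h_j,\sqrt{h_j}\}=\frac{A(t)}8. \tag{9}
$$

The last equality holds because each summand equals $a_j$:

- If $s_j\ge1$, then $h_j=s_j^2$ and $\beta_j=\min\{1,ts_j\}$.
- If $s_j<1$ and $t\le1$, then $h_j=s_j^2$ and $\beta_j=t$.
- If $s_j<1$ and $t>1$, then $h_j=a_j<1$ and $\beta_j=1$.

**Information.** Mutual information is at most the expected KL divergence to any fixed reference law, which we take to be a product of copies of $Q$. Coordinate $j$ contributes zero when $M_j=0$ and at most $\beta_j^2+\ln(1/\rho)$ otherwise. Therefore

$$
\mathcal I_P\le\sum_j\min\{1,h_j\}\big(\beta_j^2+\ln(1/\rho)\big).
$$

For $t\le1$, the summand is $\min\{1,t^2s_j^2\}\le ta_j$. For $t>1$, we have $\min\{1,h_j\}\le a_j$. Hence

$$
\mathcal I_P\le nA(t)\Lambda(t),\qquad
\Lambda(t)=\begin{cases}t,&t\le1,\\1+\ln t,&t>1.\end{cases} \tag{10}
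$$

Given $\tilde Z$, the model depends on $U$ only through the signs of the $M_j$. Each sign takes at most three values, and it is constant unless input $j$ occurs in $\tilde Z$. Thus $\mathcal J_P\le\ln3\sum_j\min\{1,h_j\}$. Using this for $t>1$ and (10) for $t\le1$ gives

$$
\mathcal J_P\le(\ln3)\,nA(t)\min\{1,t\}. \tag{11}
$$

**Part (a).** By continuity, some $t$ satisfies $\max\{A(t),nA(t)\Lambda(t)/B\}=1$. For this $t$, (10) gives $\mathcal I_P\le B$. If $A(t)=1$, then (9) proves the claim.

Otherwise $B=nA(t)\lambda$ with $\lambda=\Lambda(t)$. For $t\le1$ we have $\lambda\psi(\lambda)\le t$, and for $t>1$ we have $\lambda\psi(\lambda)\le e^\lambda=et$. By (8), the infimum in (a) is at most $(e+1)A(t)$. The claim follows from (9) and $8(e+1)<30$.

**Part (c).** If $\sum_js_j>n$, truncate and scale down the sequence until its sum is $n$. Use the construction with $t=\infty$, meaning $a_j=s_j$, $\rho=0$ and $\beta_j=1$. Then $\Theta_j=\operatorname{sign}(M_j)$ is determined by the data. The calculations of the spectrum and the gap still apply, and every function on the discrete input space is continuous.

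**Part (b).** Suppose that some $t$ satisfies $\max\{A(t),(\ln3)nA(t)\min\{1,t\}/B\}=1$. Then (11) gives $\mathcal J_P\le B$. Either $A(t)=1$, or (8) bounds the infimum in (b) by $(e+6\ln3)A(t)<10A(t)$. In both cases (9) proves the claim.

If no such $t$ exists, then $A(1)<B/n$, and the infimum is at most $F(1)+6B/n\le9B/n$. In this case we use a different problem, with the same loss and random labels. With probability $\eta=\min\{1,B/(2n)\}$, draw $X$ uniformly from $[1,2]$, and otherwise let $X=0$. The model outputs $u=\frac12+Y_i/(2\gamma)$ at each training input $X_i\in[1,2]$ and $u=\frac12$ elsewhere.

Then $\Sigma_P=0$ and $g_P=\eta/2\ge\frac1{36}\min\{1,9B/n\}$. Given $\tilde Z$, the model depends only on the bits of pairs that contain an input in $[1,2]$. The expected number of such pairs is at most $2n\eta$, so $\mathcal J_P\le2n\eta\ln2\le B$. ∎

## D Proof of Proposition 3.2

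The models are continuous in the product topology, and $\gamma=1$. The functions $x[j]/\sqrt\varepsilon$ are orthonormal. By sign symmetry, the $\Theta_j$ are centered and uncorrelated. Thus $\mu_j\le36^{-j}\varepsilon$ and $\mathcal R_P\le\sqrt\varepsilon/5$. Also, $g_P=\frac1{5n}\mathbb E|\sum_iY_iX_i[1]|$. Lemma C.1 and Theorem 2.2 give the displayed inequalities.

Condition on which inputs are nonzero. The variables $\Theta_jY_iX_i[j]$ are then iid in $j$, with positive mean if $X_i\ne0$. For a point outside the training set, the corresponding variables are iid with mean zero. By the strong law, their average over $j$ has a positive limit with probability $\varepsilon$ under the law of $(\Theta,Z_i)$, and with probability zero under that of $(\Theta,Z)$. Hence $I(\Theta;Z_i)=\infty$.

Write $\Delta_i=\sum_j6^{-j}d_j$, where

$$
d_j=\Theta_j\big(\tilde Y_{i,0}\tilde X_{i,0}[j]-\tilde Y_{i,1}\tilde X_{i,1}[j]\big)\in\{-2,\dots,2\}.
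$$

These digits are determined by $\Delta_i$, because $4\sum_{l>j}6^{-l}<6^{-j}$. Almost surely, their limiting average is nonzero exactly when $X_i\ne0$, and its sign then identifies $U_i$. Thus $I(\Delta_i;U_i)\ge\varepsilon\ln2$.

With probability at least $\varepsilon(1-\varepsilon)/2\ge\varepsilon/4$, the input $X_i$ is nonzero, its partner is zero, and $\Theta_1\ne0$. On this event $|\Delta_i|\ge\frac16-\frac1{30}=\frac2{15}$, so $\mathbb E\Delta_i^2\ge\varepsilon/225$.

Finally, suppose that $\theta_1\ne\theta_1'$. The loss difference of these two models is symmetric and has magnitude at least $\frac16-\frac1{15}=\frac1{10}$ whenever $X\ne0$. Any sub-Gaussian variance proxy $v$ for it must satisfy $\varepsilon/2\le e^{-1/(200v)}$. The sub-Gaussian distance between $\operatorname{gap}(\theta)$ and $\operatorname{gap}(\theta')$ is therefore at least $\tau=(200\,n\ln(2/\varepsilon))^{-1/2}$.

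The coordinate $\Theta_1$ takes each of $\pm1$ with probability at least $(1-e^{-1})/4$. A reconstruction of $\Theta$ with root mean square distortion at most $c\tau$ gets this coordinate wrong with probability at most $c^2$. For a sufficiently small absolute constant $c$, Fano's inequality bounds its rate below by a positive absolute constant. Truncation at the mutual information has no effect, since the process $\operatorname{gap}(\cdot)$ determines $\Theta$. Integrating the square root of the rate over $[0,c\tau]$ gives $\Omega(\tau)$. ∎

## E Proof of Corollary 3.3

Let $\operatorname{lse}(v)=\ln\sum_ye^{v[y]}$. The loss $\ell(v,y)=\operatorname{lse}(v)-v[y]$ is convex. It is $\sqrt2$-Lipschitz because its gradient is a difference of two probability vectors.

Let $\bar P$ be the deterministic procedure with logits $\bar u_{Z^n}$. Its covariance operator is $\Sigma_P^S$. We may assume $\sum_j\sqrt{\nu_j}<\infty$, and Theorem 2.2 then gives

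$$
g_{\bar P}\le2\sqrt{\pi/n}\sum_j\sqrt{\nu_j}.
$$

By Jensen's inequality, the expected training loss of $P$ is at least that of $\bar P$. In the difference of their test losses, the linear terms cancel. Hence

$$
g_P\le g_{\bar P}+\mathbb E\big[\operatorname{lse}(u(\Theta,X))-\operatorname{lse}(\bar u_{Z^n}(X))\big]. \tag{12}
$$

Fix $Z^n$ and $X$, and write $v,v',\bar v$ for the logits of $\Theta$, $\Theta'$ and $\bar P$. Then

$$
\begin{aligned}
\mathbb E_{v'}\mathrm{KL}\big(\operatorname{softmax}(v)\,\|\,\operatorname{softmax}(v')\big)
&=\mathbb E_{v'}\operatorname{lse}(v')-\operatorname{lse}(v)-\nabla\operatorname{lse}(v)^\top(\bar v-v)\\
&\ge\mathbb E_{v'}\operatorname{lse}(v')-\operatorname{lse}(\bar v).
\end{aligned}
$$

The equality expands the KL divergence, and the inequality is convexity of $\operatorname{lse}$. The last term of (12) is therefore at most $\mathcal C_P$.

An ensemble of $K$ runs has the same mean logits and has inconsistency operator $\Sigma^C_P/K$. Since $\nabla^2\operatorname{lse}\preceq\frac12I$, Taylor's theorem bounds the last term of (12) for the ensemble by $\operatorname{tr}(\Sigma_P^C)/(4K)$.

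To see that the coefficient of $\mathcal C_P$ is optimal, let $X$ be uniform on two points and fix $0<a<b$. The model has logits $(a,0)$ at inputs seen in training. At an unseen input, its logits are $(b,0)$ with probability $a/b$ and $(0,0)$ otherwise. The mean logits are constant, so $\Sigma_P^S=0$, $g_{\bar P}=0$, and (12) is an equality. A fresh input is unseen with probability $2^{-n}$. As $b\to\infty$,

$$
2^ng_P\to a+\ln2-\ln(1+e^a),\qquad 2^n\mathcal C_P\to a/2.
$$

The ratio of these limits tends to one as $a\to0$. ∎
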